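\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title[Reflected BSDEs in degenerate convex domains]{Reflected BSDEs driven by inhomogeneous simple L\'evy processes in degenerate convex domains: Applications to two barriers and to systems}
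\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60H10, 60H20. Secondary: 60G48, 49J40.}
\keywords{Reflected backward stochastic differential equations, inhomogeneous L\'evy process, convex domain with empty interior, stochastic Lipschitz condition}

\begin{abstract}
We consider $\R^m$-valued backward stochastic differential equations with normal reflection in a random convex domain that is right-continuous with left limits. The noise consists of a Brownian motion and finitely many inhomogeneous Poisson processes. The domain may have empty interior, and its dimension may change infinitely often. We require that countably many semimartingales fill the domain and its left limits densely. For two scalar barriers, this only says that some semimartingale lies between them. For a stochastic Lipschitz driver, and under weighted square-integrability conditions on the data and the domain, we prove existence and uniqueness for every weight exponent $\beta\ge2$. Uniqueness can fail for each $\beta<2$. The reflecting process may have infinite variation, so the Skorokhod condition is read through It\^o's formula. Its variation is finite when $m=1$ or when the dimension of the domain is constant. The scalar case contains the theorem of Elmansouri and Hdhiri, without separation of the barriers.
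\end{abstract}

\maketitle

\section{Introduction}

A doubly reflected backward stochastic differential equation (DRBSDE) describes a process with a prescribed terminal value that is kept, with minimal effort, between two barriers $L\le U$. Cvitani\'c and Karatzas \cite{CK} introduced these equations for Brownian noise. With additional Poisson noise, they read
\begin{equation}\label{DR}
\left\{
\begin{aligned}
\text{(i)}\ & Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,V_s)\,ds+K_T-K_t-\int_t^TZ_s\,dB_s-\sum_{k=1}^d\int_t^TV^{(k)}_sd\widetilde N^{(k)}_s;\\
\text{(ii)}\ & L_t\le Y_t\le U_t,\quad t\in[0,T];\\
\text{(iii)}\ & K=K^+-K^-,\quad \int_0^T(Y_{t-}-L_{t-})\,dK^+_t=\int_0^T(U_{t-}-Y_{t-})\,dK^-_t=0,
\end{aligned}\right.
\end{equation}
where $K^\pm$ are predictable and nondecreasing.

Two hypotheses on the barriers recur in the literature. Mokobodzki's condition asks for a sufficiently integrable semimartingale between them \cite{CK,DQS}. Complete separation, used by Hamad\`ene and Hassani \cite{HH} and by Hamad\`ene and Wang \cite{HW}, asks that $L<U$ and $L_-<U_-$. Grigorova et al.\ \cite{GIOQ} allow irregular barriers. Klimsiak \cite{Kl} and Klimsiak and Rzymowski \cite{KR} construct scalar solutions that are not semimartingales. These works rely on the order of the real line, through comparison or optimal stopping.

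Random Lipschitz coefficients go back to El Karoui and Huang \cite{EKH}; see Zhang, Li, Hu and Fan \cite{ZLHF} for recent weighted results without reflection. Elmansouri and Hdhiri \cite{EH} solve \eqref{DR} with such coefficients in the filtration of an inhomogeneous simple L\'evy process. Their main theorem concerns barriers that are right-continuous with left limits (RCLL). It assumes complete separation, a Mokobodzki condition with continuous finite variation part, and a sufficiently large exponent $\beta$ in the weight.

For systems, the interval $[L_t,U_t]$ becomes a closed convex set $D_t\subset\R^m$. Fixed sets were treated by G\'egout-Petit and Pardoux \cite{GP} and Ouknine \cite{Ou}, and fixed convex potentials by Pardoux and R\u a\c scanu \cite{PR}. Nystr\"om and Olofsson \cite{NO} consider non-expanding domains. The work closest to ours is that of Klimsiak, Rozkosz and S\l omi\'nski \cite{KRS}, on random RCLL domains in a Brownian filtration. Fakhouri, Ouknine and Ren \cite{FOR} extend it to jumps for continuous domains. Both papers need a semimartingale that stays in the interior of $D_t$, at a positive distance from the boundary. The interior ball gives a bound on the variation of $K$, on which their constructions rest. It is the vector form of complete separation.

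The purpose of this paper is to dispense with the interior ball, in every dimension. We keep the filtration and the stochastic Lipschitz condition of \cite{EH}. We assume that $D$ is RCLL and that countably many semimartingales, with no integrability required, fill $D_t$ and $D_{t-}$ densely. This \emph{spanning condition} is automatic under complete separation. For $m=1$ it means that some semimartingale lies between the barriers. It also holds for the convex hull of any finite family of semimartingales, which may flatten or collapse on a complicated random set of times.

Our main result, Theorem \ref{main}, gives existence and uniqueness for every $\beta\ge2$, under the spanning condition and the integrability conditions (H1) and (H4) below. To our knowledge, it is the first such result for moving convex domains of variable dimension in $\R^m$, $m\ge2$. In this generality a solution with $K$ of finite variation need not exist. We therefore define the integral in the Skorokhod condition by It\^o's formula, which changes nothing when $K$ has finite variation. For $m=1$ the solution is classical, and we recover the theorem of \cite{EH} for all $\beta>2$ and without separation. We do not cover the irregular barriers of \cite{GIOQ} or the scalar non-semimartingale solutions of \cite{Kl,KR}.

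Testing a solution against regular processes is a classical idea for monotone evolutions \cite{Br}. Maticiuc and R\u a\c scanu \cite{MR} use it for BSDEs with fixed convex potentials. Our approximation is a backward form of Moreau's catching-up scheme \cite{Mo}, and the use of local solutions is in the spirit of \cite{HH,KRS}. The new step is Proposition \ref{key}. It shows, by downward induction on the dimension of $D_t$, that the variational inequality may be tested against a process which is not a semimartingale. It yields both uniqueness and the convergence of the scheme.

Section \ref{s2} fixes the framework. Section \ref{s3} presents the equation and proves uniqueness and then existence. Section \ref{s4} gives three examples on the role of the assumptions. Section \ref{s5} contains the applications, and Section \ref{s6} lists open questions.

\section{Preliminaries and assumptions}\label{s2}

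Fix $T>0$. Let $(\F_t)_{t\le T}$ be the augmented filtration generated by a finite-dimensional Brownian motion $B$ and independent Poisson processes $N^{(1)},\dots,N^{(d)}$. Their intensities $\lambda^{(k)}$ are deterministic, positive and integrable on $[0,T]$, and $\widetilde N^{(k)}$ are the compensated processes. Their finitely many jump times are called \emph{Poisson times}.

Every local martingale null at $0$ has the form
\begin{equation}\label{rep}
M=\int_0^\cdot Z_s\,dB_s+\sum_{k=1}^d\int_0^\cdot V^{(k)}_sd\widetilde N^{(k)}_s .
\end{equation}
We identify $M$ with $(Z,V)$ and put $\|V_t\|_\lambda^2=\sum_k|V_t^{(k)}|^2\lambda^{(k)}_t$. Brackets of vector processes are summed over the coordinates, so $d\langle M\rangle=(|Z|^2+\|V\|^2_\lambda)dt$. We use the following standard consequences of \eqref{rep}.
\begin{itemize}
\item We have $\F_\rho=\F_{\rho-}$ at predictable times $\rho$. The jumps of an adapted RCLL process are exhausted by the Poisson times and countably many predictable times. Such a process is predictable if and only if it does not jump at Poisson times.
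\item Every semimartingale $X$ is the sum of an integral $\int Z^XdB$ and a process of finite variation. In particular, its jumps are absolutely summable.
\end{itemize}

Semimartingales are RCLL. Unless stated otherwise, stopping times take values in $[0,T]$ and predictable times in $(0,T]$. Localizing sequences are a.s.\ equal to $T$ from some index on. The variation process of $K$ is $|K|$. If $X$ is a semimartingale with integrable supremum, $X=X_0+M^X+\A(X)$ is its canonical decomposition, $(Z^X,V^X)$ are the integrands of $M^X$, and $\A^c(X)$ is the continuous part of the predictable process $\A(X)$. A process $Q$ is a submartingale on $[\tau,\sigma]$ if $Q_{\cdot\wedge\sigma}-Q_{\cdot\wedge\tau}$ is a submartingale. We refer to \cite{DM} for the general theory.

Let $\kappa,\theta,\varrho$ be nonnegative progressive processes and let $\beta\ge0$. Put
\[
\alpha^2=\kappa+\theta^2+\varrho^2,\qquad A_t=\int_0^t\alpha_s^2\,ds,\qquad \Gamma_t=e^{\beta A_t/2}.
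\]
We assume that $A_T<\infty$ a.s., and we use the following spaces.
\begin{itemize}
\item $\cS^2_\beta$: adapted RCLL processes with $\E\sup_t\Gamma_t^2|Y_t|^2<\infty$. We write $\cS^2=\cS^2_0$.
\item $\cM^2$: square-integrable martingales null at $0$.
\item $\cX^2$: semimartingales $X\in\cS^2$ with $M^X\in\cM^2$ and $|\A(X)|_T\in L^2$. Every semimartingale in $\cS^2$ is locally in $\cX^2$.
\item $\cG$: semimartingales $G\ge0$ with $|Z^G_t|^2\le G_te_t$ a.e., for some process $e\ge0$ such that $\int_0^Te_t\,dt<\infty$ a.s. This class is stable under sums and contains $|X|^2$ for every semimartingale $X$.
\end{itemize}

A \emph{domain} is a family of nonempty closed convex sets $D_t(\omega)\subset\R^m$ such that $\dist(x,D_t)$ is an adapted RCLL process for each $x$. Distance functions are $1$-Lipschitz, so their one-sided limits are locally uniform in $x$. The left limit is the distance to a nonempty closed convex set $D_{t-}$. A \emph{selection} is an adapted RCLL process with $X_t\in D_t$ for all $t$, a.s.; then $X_{t-}\in D_{t-}$. We write $\Pi_C$ for the projection onto $C$, and $\dim C$ for the dimension of its affine hull.

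\begin{lemma}\label{chain}
Let $\tau\le\sigma$ be stopping times and $(O_j)_{j\ge1}$ optional sets. Suppose that a.s.\ each $t\in[\tau,\sigma)$ has a right neighbourhood $[t,t+\varepsilon)$ inside some $O_j$, and each $t\in(\tau,\sigma]$ has a left neighbourhood $(t-\varepsilon,t)$ inside some $O_j$. Then there are deterministic indices $j(n)$ and stopping times $\tau=\tau_0\le\tau_1\le\cdots$, a.s.\ eventually equal to $\sigma$, such that $[\tau_{n-1},\tau_n)\subset O_{j(n)}$ and $(\tau_{n-1},\tau_n)$ contains no Poisson time.
\end{lemma}

\begin{proof}
Let $j(n)$ take every value infinitely often. Let $\tau_n$ be the minimum of $\sigma$, the first Poisson time after $\tau_{n-1}$, and $\inf\{t\ge\tau_{n-1}:t\notin O_{j(n)}\}$. Put $t=\lim\tau_n$. If $\tau_n<t$ for all $n$, choose $j$ for a left neighbourhood of $t$. A large $n$ with $j(n)=j$ then gives $\tau_n\ge t$, which is absurd. So $\tau_n=t$ eventually. If $t<\sigma$, a right neighbourhood gives in the same way $\tau_n>t$ for some $n$. Hence $t=\sigma$.
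\end{proof}

\section{Reflected BSDEs in convex domains: Existence and uniqueness results}\label{s3}

\subsection{Presentation}

With $M$ as in \eqref{rep}, we consider the $\R^m$-valued equation
\begin{equation}\label{eq}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,V_s)\,ds+K_T-K_t-(M_T-M_t),\qquad Y_t\in D_t,\quad t\in[0,T].
\end{equation}
For a semimartingale $X$, put $W=Y-X$, $h_s=f(s,Y_s,Z_s,V_s)$ and
\begin{equation}\label{I}
I^X_t=|W_t|^2-|W_0|^2-2\int_0^tW_{s-}\cdot(dM_s-h_s\,ds-dX_s)-\int_0^t|Z_s-Z^X_s|^2ds-\sum_{s\le t}|\Delta W_s|^2 .
\end{equation}
If $K$ has finite variation, It\^o's formula gives $I^X=2\int(X_--Y_-)\cdot dK$. The expression \eqref{I} does not require this.

\begin{definition}\label{def}
A \emph{solution} is a quadruple $(Y,Z,V,K)$ satisfying \eqref{eq} such that:
\begin{itemize}
\item[(i)] $Y$ is adapted and RCLL, and $Z,V$ are predictable with $\int_0^T(|Z|^2+\|V\|_\lambda^2+|h|)\,dt<\infty$ a.s.;
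\item[(ii)] $K$ is predictable and RCLL, with $K_0=0$;
\item[(iii)] (Skorokhod condition) $I^X$ is finite and nondecreasing for every semimartingale selection $X$.
\end{itemize}
The solution is \emph{classical} if $K$ has finite variation.
\end{definition}

\subsubsection*{Conditions on the data $(\xi,f,D)$}
\begin{itemize}
\item[\textbf{(H1)}] $\xi$ is $\F_T$-measurable, $\xi\in D_T$ and $\Gamma_T\xi\in L^2$.
\item[\textbf{(H2)}] $f(\cdot,y,z,v)$ is progressive, $f^0=f(\cdot,0,0,0)$ is a.s.\ integrable on $[0,T]$, and
\[
|f(t,y,z,v)-f(t,y',z',v')|\le\kappa_t|y-y'|+\theta_t|z-z'|+\varrho_t\|v-v'\|_\lambda .
\]
\item[\textbf{(H3)}] (Spanning condition) $D$ is a domain, and there are semimartingale selections $X^1,X^2,\dots$ such that a.s., for all $t$, the points $X^j_t$ are dense in $D_t$ and the points $X^j_{t-}$ are dense in $D_{t-}$.
\item[\textbf{(H4)}] At least one of the following holds.
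\begin{itemize}
\item[(a)] $\sup_t\sup_{y\in D_t}\Gamma_t|y|\in L^2$.
\item[(b)] There is a semimartingale selection $X^\circ\in\cS^2_\beta$ with
\[
\int_0^T\Gamma_s\big(|f(s,X^\circ_s,Z^{X^\circ}_s,V^{X^\circ}_s)|\,ds+d|\A(X^\circ)|_s\big)\in L^2 .
\]
\item[(c)] $m=1$ and $\sup_t\Gamma_t\dist(0,D_t)+\int_0^T\Gamma_s|f^0_s|\,ds\in L^2$.
\end{itemize}
\end{itemize}
In all three cases there is a semimartingale selection $X^\circ\in\cS^2_\beta$. In case (a), take $X^1$. In case (c), take $(X^1\wedge\mu)\vee(-\mu)$ with $\mu_t=\Gamma_t^{-1}\E^{\F_t}[\sup_s\Gamma_s\dist(0,D_s)]$.

\begin{remark}\label{rem}
Assume (H3), and let $(Y,Z,V,K)$ be a solution.
\begin{itemize}
\item[(1)] By \eqref{I}, $\Delta I^X=2(X_--Y_-)\cdot\Delta K$. At a predictable time $\rho$ we have $\Delta K_\rho=Y_{\rho-}-Y_\rho$. Testing with the $X^j$ gives $Y_{\rho-}=\Pi_{D_{\rho-}}(Y_\rho)$.
\item[(2)] If a semimartingale $X$ lies in $D$ on $[0,\sigma)$, then $I^X$ is nondecreasing on $[0,\sigma]$. Indeed, by (1), replacing $X$ by $X^1$ on $[\sigma,T]$ does not change $I^X$ on $[0,\sigma]$. Consequently, a solution stopped at $\sigma$ solves the problem with domain $D_{\cdot\wedge\sigma}$ and driver $f\one_{[0,\sigma]}$. A solution of this stopped problem that is constant after $\sigma$ is called a \emph{solution on $[0,\sigma]$}.
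\item[(3)] The solution is classical if and only if $Y$ is a semimartingale, because the test $X=Y$ then gives $Z=Z^Y$. When $K$ has finite variation, the Skorokhod condition is equivalent to the usual one:
\begin{equation}\label{normal}
(x-Y_{t-})\cdot\frac{dK}{d|K|}(t)\ge0\quad\text{for all }x\in D_{t-},\quad d|K|\text{-a.e.}
\end{equation}
For $D=[L,U]$, this is \eqref{DR}(iii) for the Jordan decomposition of $K$.
\item[(4)] If some selection $X^\circ$ belongs to $\cX^2$, all the $X^j$ can be chosen in $\cX^2$. Write $X^j=\int Z^{X^j}dB+F^j$. Let $\vartheta_{j,l}$ be the first time at which $\int|Z^{X^j}|^2ds+|F^j|+|X^j|$ exceeds $l$, with $\inf\emptyset=\infty$. Then use the family $X^j\one_{\{t<\vartheta_{j,l}\}}+X^\circ\one_{\{t\ge\vartheta_{j,l}\}}$.
\end{itemize}
\end{remark}

\subsection{A priori estimates and uniqueness}

We begin with two scalar lemmas. The first says that elements of $\cG$ have no local time at zero.

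\begin{lemma}\label{loc}
If $G\in\cG$, then $\int_0^t\one_{\{G_{s-}=0\}}dG_s=\sum_{s\le t}\one_{\{G_{s-}=0\}}\Delta G_s$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\phi_\eta(G)$, where $\phi_\eta(g)=\eta g/(\eta+g)$, and let $\eta\downarrow0$. We have $\phi_\eta\to0$. Moreover, $\phi'_\eta\to\one_{\{0\}}$ and $g\phi_\eta''(g)\to0$ boundedly. Since $|Z^G|^2\le Ge$ and $\sum|\Delta G|<\infty$, dominated convergence applies to every term.
\end{proof}

The second is a form of the excursion argument behind Tanaka's formula.

\begin{lemma}\label{paste}
Let $Q,R$ be adapted RCLL processes with integrable suprema, with $R$ a semimartingale and $R\le Q$ on $[\tau,\sigma]$. Suppose that $Q$ is a submartingale on every stochastic subinterval $[\tau',\sigma']$ such that $Q-R\ge\eta$ on $[\tau',\sigma')$ for some constant $\eta>0$. Then $Q-\int\one_{\{Q_-=R_-\}}d\A(R)$ is a local submartingale on $[\tau,\sigma]$.
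\end{lemma}

\begin{proof}
By localization, assume that $\A(R)$ has integrable variation on $[\tau,\sigma]$. The hypotheses pass to subintervals, so it suffices to compare expectations at $\tau$ and $\sigma$. Put $\nu_0=\tau$ and
\[
\mu_i=\inf\{t\ge\nu_{i-1}:Q_t-R_t\ge2\eta\}\wedge\sigma,\qquad \nu_i=\inf\{t\ge\mu_i:Q_t-R_t\le\eta\}\wedge\sigma .
\]
These times are eventually equal to $\sigma$, and $Q$ is a submartingale on each $[\mu_i,\nu_i]$. The increment of $Q-R$ over $[\nu_{i-1},\mu_i]$ is nonnegative, except possibly on the last nonempty interval, where it is at least $-2\eta$. With $J_\eta=\bigcup_i(\nu_{i-1},\mu_i]$, we get
\[
\E[Q_\sigma-Q_\tau]\ge\E\int\one_{J_\eta}\,d\A(R)-2\eta .
\]
Within $(\tau,\sigma]$ we have $\{Q_-=R_-\}\subset J_\eta\subset\{Q_--R_-\le2\eta\}$. Now let $\eta\downarrow0$.
\end{proof}

Until the end of the proof of Proposition \ref{key}, assume that (H3) holds with all $X^j\in\cX^2$, and fix a nonnegative $\zeta\in\cS^2$. A \emph{$k$-frame} consists of members $E^0,\dots,E^k$ of the family $(X^j)$, an integer $l\ge1$ and stopping times $\tau\le\sigma$ such that
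\begin{equation}\label{frame}
\det\big((E^i-E^0)\cdot(E^{i'}-E^0)\big)_{1\le i,i'\le k}>1/l,\qquad \zeta+\sum_i|E^i|<l\qquad\text{on }[\tau,\sigma).
\end{equation}
The empty determinant is $1$. Let $p_t(y)=\sum_ib_i(t,y)E^i_t$, with $\sum_ib_i=1$, be the orthogonal projection of $y$ onto the affine hull of the $E^i_t$. Put $\Phi_t(y)=|y-p_t(y)|^2$.

By Cramer's rule, the $b_i$ are smooth functions of the $E^i$ and of the products $y\cdot(E^i-E^0)$. By polarization, $\Phi$ is a smooth function of $(|y-E^i|^2,E^i)_{i\le k}$. As a function of $(y,E^0,\dots,E^k)$, it has gradients
\begin{equation}\label{grad}
\nabla_y\Phi=2(y-p),\qquad \nabla_{E^i}\Phi=-2b_i\,(y-p).
\end{equation}
A \emph{majorant} of a selection $Y$ in this frame is a process $G\in\cG$ with integrable supremum, equal to $0$ outside $[\tau,\sigma)$, such that $G\ge\Phi(Y)$ on $[\tau,\sigma)$ and
\begin{equation}\label{vanish}
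\begin{aligned}
G_t&=0&&\text{if }t\in[\tau,\sigma)\text{ and }\dim D_t=k,\\
G_{t-}&=0&&\text{if }t\in(\tau,\sigma]\text{ and }\dim D_{t-}=k.
\end{aligned}
\end{equation}

The next result would be immediate if we could take $X=Y$ in (K1). However, $Y$ need not be a semimartingale.

\begin{proposition}\label{key}
Let $Y\in\cS^2$ be a selection, $Q$ an adapted RCLL process with integrable supremum, and $h$ a progressive process with $\int_0^T|h|\,dt\in L^2$. Assume the following.
\begin{itemize}
\item[(K1)] If $X\in\cX^2$ lies in $D$ on $[0,\sigma]$, then $S^X=Q+|Y-X|^2$, stopped at $\sigma$, is a semimartingale whose compensator has integrable variation, and
\[
d\A^c(S^X)\ge-2(Y-X)\cdot\big(d\A^c(X)+h\,dt\big)\quad\text{on }[0,\sigma].
\]
\item[(K2)] $Q_{\rho-}\le Q_\rho$ at every predictable time $\rho$.
\item[(K3)] $Y$ has a majorant in every frame.
\end{itemize}
Then $Q$ is a submartingale.
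\end{proposition}

\begin{proof}
\textbf{Step 1: moving $Y$ into the relative interior.}
Choose $c_j>0$ with sum $1$, decreasing so fast that $a=\sum_jc_jX^j$ converges in $\cX^2$ and a.s.\ uniformly. A hyperplane supporting $D_t$ at $a_t$ contains every $X^j_t$, and hence $D_t$. So $a_t$ lies in the relative interior of $D_t$, and likewise $a_{t-}$ lies in that of $D_{t-}$. For $\delta\in(0,1)$, the same is true of $Y^\delta=(1-\delta)Y+\delta a$. Put
\[
C=|\A(S^a)|+2\int_0^\cdot|Y-a|\big(|h|\,dt+d|\A^c(a)|\big),\qquad Q^\delta=(1-\delta)^2Q+\delta(1-\delta)S^a+\delta C .
\]
The process $Q^\delta$ has integrable supremum and satisfies (K2). For $X$ as in (K1),
\[
\widetilde S^X:=Q^\delta+|Y^\delta-X|^2=(1-\delta)S^X+\delta|a-X|^2+\delta C .
\]
By (K1) and It\^o's formula,
\[
d\A^c(\widetilde S^X)\ge-2(1-\delta)(Y-X)\cdot(d\A^c(X)+h\,dt)+2\delta(a-X)\cdot(d\A^c(a)-d\A^c(X))+\delta\,dC^c .
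\]
Where $X=Y^\delta$, we have $Y-X=\delta(Y-a)$ and $a-X=-(1-\delta)(Y-a)$. The terms in $d\A^c(X)$ then cancel, and $\delta\,dC^c$ dominates the others. A continuous measure does not distinguish values from left limits, so
\begin{equation}\label{contact}
\one_{\{X_-=Y^\delta_-\}}\,d\A^c(\widetilde S^X)\ge0\quad\text{on }[0,\sigma].
\end{equation}
By localization, this holds for every semimartingale $X\in\cS^2$ that lies in $D$ on $[0,\sigma]$. Taking differences of the processes $S^{X^j}$ also shows that each $Y^\delta\cdot(X^j-X^{j'})$ is a semimartingale.

\textbf{Step 2: the induction.}
Consider the statement
\begin{quote}
$(P_k)$: $Q^\delta$ is a submartingale on $[\tau,\sigma]$ whenever $\dim D_t\ge k$ on $[\tau,\sigma)$ and $\dim D_{t-}\ge k$ on $(\tau,\sigma]$.
\end{quote}
The statement $(P_{m+1})$ is trivial, since its hypothesis forces $\tau=\sigma$. Assume $(P_{k+1})$, and let $[\tau,\sigma]$ be as in $(P_k)$.

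For $t\in[\tau,\sigma)$, the point $Y^\delta_t$ is the barycentre of a nondegenerate $k$-simplex contained in $D_t$. Approximate its vertices by points $X^j_t$. This gives $E^0,\dots,E^k$ and $l$ such that, at time $t$, the inequalities \eqref{frame} hold and all $b_i(t,Y^\delta_t)$ are positive. These strict inequalities persist on a right neighbourhood of $t$. The same argument at $t-$ gives left neighbourhoods.

There are countably many choices of $(E^0,\dots,E^k,l)$. By Lemma \ref{chain} and dominated convergence, we may therefore assume that $[\tau,\sigma]$ carries a single $k$-frame, that $b_i(\cdot,Y^\delta)>0$ on $[\tau,\sigma)$, and that $(\tau,\sigma)$ contains no Poisson time. Define
\[
X=X^1\one_{[0,\tau)}+p(Y^\delta)\one_{[\tau,\sigma)}+Y^\delta_\sigma\one_{[\sigma,T]} .
\]
By the last sentence of Step 1, $X$ is a semimartingale. Since the $b_i$ are positive, $X$ belongs to $\cS^2$ and lies in $D$ on $[0,\sigma]$.

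Add $\Phi(a)\one_{[\tau,\sigma)}$ to a majorant of $Y$. By convexity of $\Phi$, the sum $G$ is a majorant of $Y^\delta$. In particular $|Y^\delta-X|^2\le G$ on $[\tau,\sigma]$. The semimartingale $R=\widetilde S^X-2G$, stopped at $\sigma$, thus satisfies
\[
G\le Q^\delta-R\le2G\quad\text{on }[\tau,\sigma].
\]
If $Q^\delta-R\ge\eta$ on a subinterval $[\tau',\sigma')$, then $G>0$ there and $G_->0$ on $(\tau',\sigma']$. By \eqref{vanish}, $(P_{k+1})$ applies to $[\tau',\sigma']$. Lemma \ref{paste} now shows that $Q^\delta$ is a semimartingale on $[\tau,\sigma]$. Taking continuous parts in its conclusion gives
\begin{equation}\label{dr}
d\A^c(Q^\delta)\ge\one_{\{G_-=0\}}\,d\A^c(\widetilde S^X)-2\cdot\one_{\{G_-=0\}}\,d\A^c(G)\quad\text{on }(\tau,\sigma].
\end{equation}

The first term is nonnegative by \eqref{contact}. By Lemma \ref{loc}, the process $\int\one_{(\tau,\sigma]}\one_{\{G_-=0\}}dG$ is a sum of jumps. None of them occurs at a Poisson time, because there is no such time in $(\tau,\sigma)$ and $G_\sigma=0$. This process is therefore predictable and equal to its compensator. So the second term in \eqref{dr} vanishes. The jumps of $\A(Q^\delta)$ are nonnegative by (K2). This proves $(P_k)$.

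Finally, $(P_0)$ says that $Q^\delta$ is a submartingale on $[0,T]$. Letting $\delta\downarrow0$ ends the proof.
\end{proof}

\begin{proposition}\label{stab}
Assume (H3), and that some semimartingale selection belongs to $\cS^2$. For $i=1,2$, let $(Y^i,M^i,K^i)$ be a solution in $D$ with $Y^i\in\cS^2$, and let $h^i$ be the value of its driver along the solution. The drivers and terminal values may differ. If bars denote differences, then
\[
|\bar Y|^2+2\int_0^\cdot\bar Y\cdot\bar h\,ds-\langle\bar M\rangle
\]
is a local submartingale.
\end{proposition}

\begin{proof}
By stopping and Remark \ref{rem}(2),(4), assume that $M^i\in\cM^2$, $\int|h^i|\,dt\in L^2$ and $X^j\in\cX^2$. Let $Y$ and $h$ be the averages of the $Y^i$ and of the $h^i$. Let $4Q$ be the process in the statement, and let $\zeta=|Y^1|+|Y^2|$. We check the hypotheses of Proposition \ref{key}.

Let $X$ be as in (K1). At Poisson times, $\Delta(Y^i-X)=\Delta(M^i-M^X)$. Hence \eqref{I} shows that
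\[
|Y^i-X|^2+2\int_0^\cdot(Y^i_--X_-)\cdot\big(d\A(X)+h^i\,dt\big)-\langle M^i-M^X\rangle
\]
is a submartingale on $[0,\sigma]$. Average over $i$ and use the parallelogram identity. It follows that $S^X+2\int(Y_--X_-)\cdot(d\A(X)+h\,dt)$ is a submartingale there, which gives (K1). Condition (K2) follows from Remark \ref{rem}(1), since projections are nonexpansive.

In a frame, put $G=(\Phi(Y^1)+\Phi(Y^2))\one_{[\tau,\sigma)}$. By \eqref{I}, each $|Y^i-E^r|^2$ is a semimartingale with Brownian integrand $2(Y^i-E^r)^\top(Z^i-Z^{E^r})$. So $G$ is a bounded semimartingale. The chain rule and \eqref{grad} give
\[
|Z^G|\le c\sqrt G\,\Big(|Z^1|+|Z^2|+\sum_r|Z^{E^r}|\Big),
\]
with $c$ depending only on $k$ and $l$. Thus $G\in\cG$. By convexity, $G\ge\Phi(Y)$ on $[\tau,\sigma)$. If $D_t$ or $D_{t-}$ has dimension $k$, it lies in the affine hull of the frame, which gives \eqref{vanish}. So (K3) holds.
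\end{proof}

Under (H2), Young's inequality gives
\begin{equation}\label{young}
2(y-y')\cdot\big(f(t,y,z,v)-f(t,y',z',v')\big)\le2\alpha_t^2|y-y'|^2+\tfrac12\big(|z-z'|^2+\|v-v'\|_\lambda^2\big).
\end{equation}

\begin{corollary}\label{uniq}
Let $\beta\ge2$ and assume (H2)--(H4). For two solutions on $[0,\sigma]$ with driver $f$ and $Y^i\in\cS^2_\beta$, the process $\Gamma^2|\bar Y|^2-\frac12\int\Gamma^2d\langle\bar M\rangle$ is a submartingale on $[0,\sigma]$. In particular, \eqref{eq} has at most one solution with $Y\in\cS^2_\beta$.
\end{corollary}

\begin{proof}
By Proposition \ref{stab}, integration by parts and \eqref{young}, the process is a local submartingale. Dominated and monotone convergence remove the localization. If the terminal values agree, then $\bar Y=0$ and $\bar M=0$, and the equation gives $\bar K=0$.
\end{proof}

For a stopping time $\sigma$, put $\xi^\sigma=\xi\one_{\{\sigma=T\}}+\Pi_{D_\sigma}(0)\one_{\{\sigma<T\}}$.

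\begin{lemma}\label{apriori}
Let $\beta\ge2$ and assume (H1)--(H4). There is $\Lambda\in L^2$, depending only on the data, with the following property. Let $\sigma$ be a stopping time with $A_\sigma$ bounded and $X^\circ_{\cdot\wedge\sigma}\in\cX^2$. Consider a solution on $[0,\sigma]$ with terminal value $\xi^\sigma$ and $(Y,M)\in\cS^2\times\cM^2$, assumed classical in case (c). Then
\begin{equation}\label{ap}
\E^{\F_\tau}\Big[\sup_{\tau\le t\le\sigma}\Gamma_t^2|Y_t|^2\Big]\le\E^{\F_\tau}[\Lambda^2]\quad\text{for every stopping time }\tau\le\sigma .
\end{equation}
In case (b), we also have $\E\int_0^\sigma\Gamma^2d\langle M-M^{X^\circ}\rangle\le\E\Lambda^2$.
\end{lemma}

\begin{proof}
Case (a) is trivial. Take $X=X^\circ$ in case (b) and $X=0$ in case (c). Put
\[
P=\Gamma^2|Y-X|^2,\qquad F=\int_0^T\Gamma\big(|f(s,X,Z^X,V^X)|\,ds+d|\A(X)|\big).
\]
In case (b), let $R=0$ and $\chi=1$. In case (c), let $R_t=\sup_{s\le t}\Gamma_s\dist(0,D_s)$ and $\chi=\one_{\{P_->R_-^2\}}$.

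In both cases $\chi\,dI^X\ge0$. In case (c) this follows from \eqref{normal} with $x=\Pi_{D_{t-}}(0)$, because $x-Y_{t-}$ is a negative multiple of $Y_{t-}$ when $\chi_t=1$. Also $P_t\le P_\sigma+R_\sigma^2-\int_t^\sigma\chi\,dP$; in case (c) this comes from Tanaka's inequality for $(P-R^2)^+$.

Let $M'=\int\chi\Gamma\,d(M-M^X)$ and $P^*=\sup_{[\tau,\sigma]}P$. From \eqref{I} and \eqref{young} we obtain, for $t\in[\tau,\sigma]$,
\[
P_t+[M']_\sigma-[M']_t\le P_\sigma+R_T^2+2F\sqrt{P^*}+\tfrac12\big(\langle M'\rangle_\sigma-\langle M'\rangle_t\big)-2\int_t^\sigma\Gamma\,(Y_--X_-)\cdot dM' .
\]
Conditioning at $t=\tau$ gives $\E^{\F_\tau}\big[[M']_\sigma-[M']_\tau\big]\le2\E^{\F_\tau}[P_\sigma+R_T^2+2F\sqrt{P^*}]$. Now take the supremum over $t$ and use the Burkholder--Davis--Gundy (BDG) and Young inequalities. This yields
\[
\E^{\F_\tau}\big[P^*+[M']_\sigma-[M']_\tau\big]\le c\,\E^{\F_\tau}[P_\sigma+R_T^2+F^2]
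\]
with a universal constant $c$. Since $\Gamma_\sigma|\xi^\sigma|\le\Gamma_T|\xi|+\sup_t\Gamma_t|X^\circ_t|$, the claims follow.
\end{proof}

\subsection{Existence via discrete reflection approximation}

Fix a free ultrafilter $\cU$ on $\mathbb N$. A bounded sequence in a Hilbert space, or a uniformly integrable sequence in $L^1$, has a weak limit along $\cU$. We denote it by $\Lim$.

\begin{lemma}\label{weak}
Let $S^n$ be RCLL submartingales with $\sup_{n,t}|S^n_t|\in L^1$. There is an RCLL submartingale $S$ such that:
\begin{itemize}
\item[(i)] $S_t=\Lim S^n_t$ for $t=T$ and for all $t$ outside a countable set;
\item[(ii)] $\Lim S^n_\tau\le S_\tau$ at stopping times, and $S_{\rho-}\le\Lim S^n_{\rho-}$ at predictable times;
\item[(iii)] $\lim_\cU\E\int_0^TS^n\,dC=\E\int_0^TS\,dC$ for every bounded continuous adapted nondecreasing process $C$.
\end{itemize}
\end{lemma}

\begin{proof}
The family $s(t)=\Lim S^n_t$ is a submartingale. Let $S$ be its right-continuous regularization along the dyadic multiples of $T$, with $S_T=s(T)$. Then $S_t=s(t)$ at the continuity points of $t\mapsto\E s(t)$, which gives (i).

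Let $\tau_k$ be the first point of $2^{-k}T\mathbb N$ strictly after $\tau$, capped at $T$. Then $\Lim S^n_{\tau_k}=s(\tau_k)\to S_\tau$ in $L^1$. Since $S^n_\tau\le\E^{\F_\tau}S^n_{\tau_k}$, the first part of (ii) follows. For the second, note that $s(t)\le\E^{\F_t}[\Lim S^n_{\rho-}]$ on $\{t<\rho\}$, and let $t\uparrow\rho$ along the dyadic points.

Suppose that $\tau\le\tau'$, with strict inequality on $\{\tau<T\}$. We have $\E S^n_{\tau'}\ge\E S^n_{\tau'\wedge\tau_k}$ and $\mathbb P(\tau_k>\tau')\to0$. By domination,
\[
\E S_\tau\le\lim\nolimits_\cU\E S^n_{\tau'}\le\E S_{\tau'} .
\]
Assume $C_0=0$ and $C_T\le c$, and apply this to the times $\rho(u)=\inf\{t:C_t>u\}\wedge T$. The nondecreasing functions $u\mapsto\E S^n_{\rho(u)}$ converge along $\cU$ to $\E S_{\rho(u)}$ outside a countable set. By Riemann sums, their integrals over $[0,c]$ converge too. Since $\int_0^cS_{\rho(u)}du=\int_0^TS\,dC+(c-C_T)S_T$, and likewise for $S^n$, we get (iii).
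\end{proof}

\subsubsection{The case of a driver independent of the solution}

Let $f(t,y,z,v)=h_t$. Choose predictable times $\sigma_1,\sigma_2,\dots$ which, together with the Poisson times, exhaust the jumps of $D$. Arrange $\sigma_1,\dots,\sigma_n$ and the points $i2^{-n}T$ in a grid $0=\rho_0\le\dots\le\rho_r=T$. Put $Y^n_T=\xi$ and, going backwards,
\begin{equation}\label{scheme}
Y^n_t=\E^{\F_t}\Big[\Pi_{D_{\rho_i-}}(Y^n_{\rho_i})+\int_t^{\rho_i}h_s\,ds\Big],\qquad\rho_{i-1}\le t<\rho_i .
\end{equation}

\begin{theorem}\label{frozen}
Assume (H3), and that some selection belongs to $\cX^2$. Let $\xi\in L^2(\F_T)$ with $\xi\in D_T$, and let $h$ be progressive with $\int_0^T|h|\,dt\in L^2$. Then \eqref{eq} with driver $h$ has exactly one solution with $Y\in\cS^2$. Its martingale part belongs to $\cM^2$, and $Y^n_\tau\to Y_\tau$ in $L^2$ at every stopping time. If $m=1$, the solution is classical.
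\end{theorem}

\begin{proof}
Uniqueness follows from Proposition \ref{stab}. For existence, take all $X^j\in\cX^2$.

\textbf{Step 1: estimates for the scheme.}
At each positive grid time $\rho$ we have $Y^n_{\rho-}=\Pi_{D_{\rho-}}(Y^n_\rho)$, because $\F_\rho=\F_{\rho-}$. Hence $dY^n=-h\,dt-dK^n+dM^n$, where $M^n\in\cM^2$ and $K^n$ is a predictable step process satisfying \eqref{normal}. So the process $I^{n,X}$ given by \eqref{I} is nondecreasing as long as $X$ lies in $D$.

Use Jensen's inequality between grid times and nonexpansiveness of the projection at grid times. This shows that
\begin{equation}\label{sub1}
|Y^n-X^1|+\int_0^\cdot|h|\,ds+|\A(X^1)|\quad\text{is a submartingale.}
\end{equation}
Therefore $|Y^n|\le\zeta$ for some $\zeta\in\cS^2$ independent of $n$. Taking expectations in \eqref{I} then gives, for each selection $X\in\cX^2$,
\begin{equation}\label{energy}
\sup_n\E\big[I^{n,X}_T+[Y^n-X]_T+\langle M^n\rangle_T\big]<\infty .
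\end{equation}
Here we used that $M^n-M^X$ has no jump in common with $K^n+\A(X)$.

Next we show that, for stopping times $\tau$ and predictable times $\rho$,
\begin{equation}\label{near}
\dist(Y^n_\tau,D_\tau)\to0\quad\text{and}\quad Y^n_{\rho-}-\Pi_{D_{\rho-}}(Y^n_\rho)\to0\quad\text{in }L^2 .
\end{equation}
On $\{\tau<T\}$, let $\nu_n$ be the first grid time after $\tau$. By \eqref{scheme} and convexity,
\[
\dist(Y^n_\tau,D_\tau)\le\E^{\F_\tau}\Big[\dist(Y^n_{\nu_n-},D_\tau)+\int_\tau^{\nu_n}|h|\,ds\Big].
\]
The points $Y^n_{\nu_n-}\in D_{\nu_n-}$ are dominated by $\sup\zeta$, and $\nu_n\downarrow\tau$. Right-continuity of $D$ gives the first limit. The second expression in \eqref{near} is eventually zero on each set $\{\rho=\sigma_i\}$. Elsewhere $D_{\rho-}=D_\rho$, and its norm is at most $\dist(Y^n_\rho,D_\rho)$.

\textbf{Step 2: the weak limit and its variance.}
By \eqref{I}, the processes
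\[
|Y^n-X^j|^2+2\int_0^\cdot(\zeta_-+|X^j_-|)\big(d|\A(X^j)|+|h|\,dt\big)
\]
are submartingales, and the integral does not depend on $n$. Lemma \ref{weak} therefore gives RCLL processes $S^j$ that satisfy (i)--(iii) for the sequence $S^{n,j}=|Y^n-X^j|^2$.

Put $y_t=\Lim Y^n_t$, which lies in $D_t$ by \eqref{near}. For $t$ outside a countable set, and for all $j$,
\begin{equation}\label{prod}
2y_t\cdot(X^j_t-X^1_t)=S^1_t-S^j_t+|X^j_t|^2-|X^1_t|^2\quad\text{a.s.}
\end{equation}
A point of $D_t$ is determined by its products with the vectors $X^j_t-X^1_t$, and the same holds at $t-$. Consider $y$ along a countable dense set of such times. It is bounded, its one-sided cluster points lie in $D_t$ or $D_{t-}$, and their products are prescribed by \eqref{prod}. So it has one-sided limits everywhere. The right limits, with $Y_T=\xi$, form a selection $Y$ with $|Y|\le\zeta$. For the same reason, $Y_t=y_t$ a.s.\ whenever \eqref{prod} holds.

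Put $Q=S^1-|Y-X^1|^2$. Then $S^j=Q+|Y-X^j|^2$ for all $j$, and
\begin{equation}\label{L1}
\Lim|Y^n_t-x|^2=Q_t+|Y_t-x|^2,\qquad x\in L^2(\F_t),
\end{equation}
for $t=T$ and for $t$ outside a countable set. In particular $Q\ge0$ and $Q_T=0$. Moreover,
\begin{align}
\Lim|Y^n_\tau-x|^2&\le Q_\tau+|Y_\tau-x|^2,&&x\in L^2(\F_\tau),\ x\in D_\tau,\label{L2}\\
\Lim|Y^n_{\rho-}-x|^2&\ge Q_{\rho-}+|Y_{\rho-}-x|^2,&&x\in L^2(\F_\rho),\ x\in D_{\rho-}.\label{L3}
\end{align}
Indeed, after expanding the squares these are pointwise affine inequalities in $x$. They hold at the dense points $X^j_\tau$ and $X^j_{\rho-}$ by Lemma \ref{weak}(ii). Combining them with \eqref{near}, and writing $x_\rho=\Pi_{D_{\rho-}}(Y_\rho)$, we get
\begin{equation}\label{L4}
Q_{\rho-}+|Y_{\rho-}-x_\rho|^2\le\Lim|Y^n_{\rho-}-x_\rho|^2\le\Lim|Y^n_\rho-Y_\rho|^2\le Q_\rho .
\end{equation}

Finally, for $C$ as in Lemma \ref{weak}(iii), we claim that
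\begin{equation}\label{L5}
\Lim Y^n=Y\quad\text{in }L^2(d\mathbb P\,dC).
\end{equation}
Let $u$ be the weak limit of $Y^n-Y$; it is optional. By \eqref{near} and a time change, $\dist(Y^n,D)\to0$ in this space. Hence $Y+u\in D$ a.e. We also have
\[
2(Y^n-Y)\cdot(X^j-X^1)=(S^{n,1}-S^1)-(S^{n,j}-S^j).
\]
Apply Lemma \ref{weak}(iii) to $\int g\,dC$, with $g\ge0$ bounded and optional. It gives $u\cdot(X^j-X^1)=0$ a.e.\ for all $j$. Thus $u=0$.

\textbf{Step 3: the variance vanishes.}
We apply Proposition \ref{key} to $(Y,Q,h)$. Condition (K2) is contained in \eqref{L4}.

Let $X$ be as in (K1), and put $J=2\sum_{s\le\cdot}(\zeta_{s-}+|X_{s-}|)|\Delta\A(X)_s|$. Then
\[
|Y^n-X|^2+2\int_0^\cdot(Y^n-X)\cdot\big(d\A^c(X)+h\,dt\big)+J
\]
is a submartingale on $[0,\sigma]$. Write its submartingale inequality between $s$ and $t\wedge\sigma$, on an $\F_s$-measurable subset of $\{s<\sigma\}$, where \eqref{L1} holds at $s$. Pass to the limit using \eqref{L1} at $s$, \eqref{L2} at $t\wedge\sigma$, and \eqref{L5} in the integral. The domination by $\zeta$ allows us to truncate the integrator. By right-continuity, the same process with $S^X$ and $Y$ in place of $|Y^n-X|^2$ and $Y^n$ is a submartingale on $[0,\sigma]$. Since $J$ is predictable, integrable and purely discontinuous, (K1) follows.

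For (K3), fix a frame and put $G^n=\Phi(Y^n)\one_{[\tau,\sigma)}$. Write $G^n=\int Z^{G^n}dB+F^n$. The $G^n$ are uniformly bounded. By \eqref{grad} and \eqref{energy}, $|Z^{G^n}|^2\le G^ne^n$ with $\sup_n\E\int e^n\,dt<\infty$.

On $[\tau,\sigma)$, $G^n$ is a fixed smooth compactly supported function of $\Xi^n=(|Y^n-E^i|^2,E^i)_i$. By \eqref{I} and \eqref{energy}, the variation of $\Xi^n-\int Z^{\Xi^n}dB$ is bounded in $L^1$; for the Poisson integrals this uses $\int_0^T\lambda^{(k)}dt<\infty$. The integral $\int_\tau^\sigma|Z^{\Xi^n}|^2dt$ is also bounded in $L^1$. It\^o's formula gives $\sup_n\E|F^n|_T<\infty$.

Let $(G,Z')=\Lim(G^n,Z^{G^n})$ in $L^2(d\mathbb P\,dt)$. By Mazur's lemma, suitable convex combinations converge strongly and a.e., and their Brownian integrals converge uniformly a.s. By Fatou's lemma and Helly's theorem, $G-\int Z'dB$ has an adapted RCLL version of finite variation. We use this version, with $G_T=0$. The inequality $|Z^{G^n}|^2\le G^ne^n$ passes to convex combinations by the Cauchy--Schwarz inequality. So Fatou's lemma gives $G\in\cG$.

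Put $\gamma_t=\sup_j\Phi_t(X^j_t)\one_{\{|X^j_t|<4l\}}$. On $[\tau,\sigma)$ we have $|\Pi_D(Y^n)|\le3l$, and hence
\[
\Phi(Y)+\nabla_y\Phi(Y)\cdot(Y^n-Y)\le G^n\le\gamma+c\,\dist(Y^n,D).
\]
By \eqref{near} and \eqref{L5}, $\Phi(Y)\le G\le\gamma$ a.e.\ on $[\tau,\sigma)$. By right-continuity, the lower bound holds everywhere on this interval, and $G=0$ outside it. If $t\in[\tau,\sigma)$ and $\dim D_t=k$, then $D_t$ lies in the affine hull of the frame. So $\gamma_s\to0$ as $s\downarrow t$. Likewise $\gamma_s\to0$ as $s\uparrow t$ if $t\in(\tau,\sigma]$ and $\dim D_{t-}=k$. This proves \eqref{vanish}, and $G$ is a majorant.

By Proposition \ref{key}, $Q$ is a submartingale. Since $Q\ge0$ and $Q_T=0$, we conclude that $Q=0$.

\textbf{Step 4: identification of the limit.}
Limits in this step are taken along $\cU$. By \eqref{L2} and \eqref{L4}, $Y^n_\tau\to Y_\tau$ and $Y^n_{\rho-}\to Y_{\rho-}$ in $L^2$. The identity
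\[
|Y^n-Y|^2=S^{n,1}-S^1-2(Y^n-Y)\cdot(Y-X^1)
\]
shows that the convergence in \eqref{L5} is strong. Splitting an integrator into its continuous part and its jumps, and using domination, we obtain
\begin{equation}\label{L6}
\E\int_0^T|Y^n_--Y_-|\,dC\to0\quad\text{for predictable nondecreasing $C$ with }C_T\in L^2 .
\end{equation}
Taking $dC=\sum_k\lambda^{(k)}dt$ shows that $Y^n_-\to Y_-$ at Poisson times as well. Thus $\Delta Y^n\to\Delta Y$ in $L^2$ at every stopping time.

Let $M=\Lim M^n$ in $\cM^2$, and define $K$ by \eqref{eq}. At Poisson times $\Delta Y^n=\Delta M^n$, hence $\Delta Y=\Delta M$. So $K$ is predictable.

By the construction in Remark \ref{rem}(4), it suffices to check the Skorokhod condition for selections $X\in\cX^2$. Stop when $\zeta+|X|$ exceeds a given level, so that $Y^n_--X_-$ is uniformly bounded. For $s<t$ and any event $\Omega'$, we have $\E[\one_{\Omega'}(I^{n,X}_t-I^{n,X}_s)]\ge0$. We pass to the limit in each term of \eqref{I}.
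\begin{itemize}
\item The squares at the endpoints converge in $L^1$. So do the integrals against $h\,dt+d\A(X)$, by \eqref{L6}.
\item The integrals against $M^n-M^X$ converge weakly in $L^2$. Indeed, the integrands converge boundedly in measure and $(Z^n,V^n)$ converges weakly.
\item The integral of $|Z^n-Z^X|^2$ has a minus sign, and its expectation on $\Omega'$ is weakly lower semicontinuous.
\item The sum of squared jumps has a minus sign. It is bounded below by the sum over finitely many jump times of $Y-X$, which converges in $L^1$.
\end{itemize}
Hence $\E[\one_{\Omega'}(I^X_t-I^X_s)]\ge0$, and $I^X$ is finite and nondecreasing. We have found a solution. By uniqueness it does not depend on $\cU$, so the whole sequence $Y^n_\tau$ converges.

If $m=1$, then \eqref{sub1} also holds with $(Y^n-X^1)^\pm$ in place of $|Y^n-X^1|$, by the same proof. In the limit, $(Y-X^1)^\pm$ are semimartingales. The solution is therefore classical by Remark \ref{rem}(3).
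\end{proof}

\subsubsection{General case}

We now come to the main theorem.

\begin{theorem}\label{main}
Let $m\ge1$ and $\beta\ge2$, and assume (H1)--(H4). Then \eqref{eq} has exactly one solution, in the sense of Definition \ref{def}, with $Y\in\cS^2_\beta$. This solution is classical in each of the following cases:
\begin{itemize}
\item[(i)] $m=1$;
\item[(ii)] for some integer $k$, a.s., $\dim D_t=k$ for all $t<T$ and $\dim D_{t-}=k$ for all $t\in(0,T]$.
\end{itemize}
Under (H4)(b), we also have $\E\int_0^T\Gamma^2d\langle M-M^{X^\circ}\rangle<\infty$.
\end{theorem}

\begin{proof}
Uniqueness is Corollary \ref{uniq}. Choose a localizing sequence $(\tau_n)$ such that $X^\circ_{\cdot\wedge\tau_n}\in\cX^2$ and $A_{\tau_n}+\int_0^{\tau_n}|f^0|\,ds\le n$.

\textbf{Step 1: local solutions.}
Let $\eta\in L^2(\F_{\tau_n})$ with $\eta\in D_{\tau_n}$. Consider the Hilbert space of triples $(y,z,v)$, with $y$ progressive and $z,v$ predictable, normed by
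\[
\|(y,z,v)\|^2=\E\int_0^{\tau_n}e^{3A}\big(\alpha^2|y|^2+|z|^2+\|v\|_\lambda^2\big)\,dt .
\]
For such a triple, $h=f(\cdot,y,z,v)\one_{[0,\tau_n]}$ satisfies $\int|h|\,dt\in L^2$. Apply Theorem \ref{frozen} to $(\eta,h,D_{\cdot\wedge\tau_n})$. The scheme equals $\eta$ from $\tau_n$ on, so we get a solution on $[0,\tau_n]$. Denote its first three components by $\Psi(y,z,v)$.

For two triples, $|\bar h|^2\le\alpha^2(\alpha^2|\bar y|^2+|\bar z|^2+\|\bar v\|_\lambda^2)$. Proposition \ref{stab} gives
\[
\E\int_0^{\tau_n}e^{3A}\big(3|\bar Y|^2dA+d\langle\bar M\rangle\big)\le2\E\int_0^{\tau_n}e^{3A}|\bar Y||\bar h|\,dt\le2\E\int_0^{\tau_n}e^{3A}|\bar Y|^2dA+\tfrac12\|(\bar y,\bar z,\bar v)\|^2 .
\]
So $\Psi$ is a contraction. Its fixed point is a solution on $[0,\tau_n]$ with driver $f$, terminal value $\eta$ and $(Y,M)\in\cS^2\times\cM^2$. It is classical if $m=1$.

\textbf{Step 2: passage to $[0,T]$.}
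Let $(Y^n,M^n,K^n)$ now denote the solution on $[0,\tau_n]$ with terminal value $\xi^{\tau_n}$. For $k\le n\le n'$, both $Y^n_{\tau_n}$ and $Y^{n'}_{\tau_n}$ equal $\xi$ on $\{\tau_n=T\}$. Corollary \ref{uniq} and \eqref{ap} give
\[
\E\big[\Gamma^2_{\tau_k}|Y^{n'}_{\tau_k}-Y^n_{\tau_k}|^2\big]\le\E\big[\Gamma^2_{\tau_n}|Y^{n'}_{\tau_n}-Y^n_{\tau_n}|^2\big]\le4\E\big[\Lambda^2\one_{\{\tau_n<T\}}\big]\longrightarrow0 .
\]
So $Y^n_{\tau_k}$ converges in $L^2$ to some $\eta_k\in D_{\tau_k}$. Step 1 provides a solution on $[0,\tau_k]$ with terminal value $\eta_k$. By Corollary \ref{uniq} and Doob's maximal inequality, the $n$th solution converges to it on $[0,\tau_k]$. The convergence is uniform in probability for $Y^n$ and $K^n$, and in $\cM^2$ for $M^n$.

These local solutions are therefore consistent. Since $\tau_k=T$ eventually, they define a solution on $[0,T]$ with $Y_T=\xi$, which is classical if $m=1$. Lemma \ref{apriori} and Fatou's lemma give the stated integrability.

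\textbf{Step 3: constant dimension.}
In case (ii), Lemma \ref{chain} splits $[0,T)$ into intervals that carry $k$-frames. On each of them $Y=p(Y)$. By \eqref{I}, the products $Y\cdot(E^i-E^0)$ are semimartingales. Hence so is $Y$, and Remark \ref{rem}(3) applies.
\end{proof}

\section{Role of the assumptions}\label{s4}

In the first two examples, $T=1$, $f=0$, and $\R^2$ is identified with $\mathbb C$.

\begin{example}[The variation of $K$ can be infinite]
Let $y_t=te^{i/t}$, with $y_0=0$. Let $D_t$ be the segment $[-y_t,y_t]$, and let $\xi=y_1$. The selections $r\,y\one_{[1/n,1]}$, with $r\in\mathbb Q\cap[-1,1]$, give (H3), and (H4)(a) holds.

Put $Y=y$, $K=-y$ and $M=0$. For $t>0$ and $|r|\le1$,
\[
(ry_t-y_t)\cdot(-\dot y_t)=(1-r)t\ge0 .
\]
So each $I^X$ is nondecreasing on $(0,1]$, and by right-continuity on $[0,1]$. This is therefore the unique solution. Since $|\dot y_t|\ge1/t$, its variation is infinite. No classical solution exists, although $D$ is bounded, continuous and contains $0$.
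\end{example}

\begin{example}[One semimartingale selection is not enough when $m=2$]
Put
\[
\varphi(t)=\sum_{k\ge1}2^{-k^2/2}\dist(2^{k^2}t,2\mathbb Z),\qquad D_t=[-e^{i\varphi(t)},e^{i\varphi(t)}],\qquad\xi=e^{i\varphi(1)} .
\]
This domain is continuous and contains $0$. The terms with $k^2>n$ vanish on $2^{-n}\mathbb Z$. The other terms are affine on the cells of this grid, and their slopes are distinct Rademacher functions multiplied by $2^{k^2/2}$. Hence $\varphi$ has infinite variation on every interval, and its squared increments on this grid sum to $q_n=\sum_{k^2\le n}2^{k^2-n}$.

Suppose that a semimartingale selection is nonzero before time $1$ with positive probability. On some event of positive probability, $\varphi$ then agrees with a semimartingale on a fixed interval. Conditioning on this event makes $\varphi$ a deterministic semimartingale there. It would then have finite variation, which is false.

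So all semimartingale selections vanish on $[0,1)$. Consequently $Y_t=r_te^{i\varphi(t)}$, $M=0$ is a solution for every continuous nondecreasing $r\ge0$ with $r_1=1$. The scheme \eqref{scheme} on the dyadic grids does not single out a solution either. Indeed, $|Y^n_0|$ is a product of cosines of the increments of $\varphi$, so $|Y^n_0|=e^{-q_n/2}+o(1)$. Here $q_{k^2}\to1$, whereas $q_{k^2-1}\to0$.
\end{example}

\begin{example}[The exponent $2$ is optimal]
Let $m=1$ and $\mu_t=1+\int_0^{t\wedge\tau}(T-s)^{-1/2}dB^1_s$, where $\tau$ is the first zero of $\mu$. Then $\tau<T$ a.s. Take
\[
\kappa_t=1+(T-t)^{-1}\one_{\{t\le\tau\}},\qquad f=\kappa_ty,\qquad\xi=0,\qquad D_t=[-1,1+\mu_t].
\]
With $\theta=\varrho=0$, conditions (H1)--(H4) hold for every $\beta$, and $A_t=t+\langle\mu\rangle_t$. Both $Y=0$ and $Y=e^{-A}\mu$ are solutions with $K=0$. Write $\mu=1+w_{\langle\mu\rangle}$ for a Brownian motion $w$. For $\beta<2$, the second solution satisfies
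\[
\E\sup_te^{\beta A_t}Y_t^2\le\E\sup_{u\ge0}e^{(\beta-2)u}(1+w_u)^2<\infty .
\]
So uniqueness in $\cS^2_\beta$ fails.
\end{example}

\section{Applications}\label{s5}

We first give two criteria for the spanning condition.

\begin{proposition}\label{span}
Let $D$ be a domain, and consider the sets $D_t$, $t<T$, and $D_{t-}$, $0<t\le T$. Condition (H3) holds in each of the following cases:
\begin{itemize}
\item[(i)] there is a semimartingale selection, and a.s.\ each of these sets is a singleton or has nonempty interior;
\item[(ii)] a.s.\ each of these sets has nonempty interior.
\end{itemize}
\end{proposition}

\begin{proof}
For $x\in\mathbb Q^m$, the process $\psi^x_t=1-\max_{|e|\le1}\dist(x+e,D_t)$ is adapted and RCLL. It is positive exactly when $x$ is interior to $D_t$. Its left limit has the same property for $D_{t-}$.

In case (i), let $X$ be the given selection and let $r>0$ be rational. Switch from $X$ to $x$ each time $\psi^x\ge2r$, and back each time $\psi^x\le r$. There are finitely many switches, so we get a semimartingale selection. These selections and $X$ are dense in all the sets considered. To obtain density in $D_T$, add the selections $X\one_{[0,T)}+\Pi_{D_T}(x)\one_{\{T\}}$.

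In case (ii), apply Lemma \ref{chain} to the sets $\{\psi^x>0\}$. This gives a piecewise constant selection, with terminal value $\Pi_{D_T}(0)$. So (i) applies.
\end{proof}

\subsection{Two scalar barriers}

Let $D=[L,U]$, where $L\le U$ are real adapted RCLL processes. Put $\ell=L^+\vee U^-=\dist(0,D)$. By Proposition \ref{span}, (H3) holds if and only if some semimartingale lies between the barriers.

As in \cite{EH}, a solution of \eqref{DR} belongs to $\mathfrak D^2_\beta$ if
\[
Y\in\cS^2_\beta,\qquad\E\int_0^Te^{\beta A}\big(Y^2dA+d\langle M\rangle\big)<\infty,\qquad K^\pm_T\in L^2 .
\]

\begin{corollary}\label{scalar}
Let $\beta>2$. Assume (H2) with $\alpha>0$, that $L_T\le\xi\le U_T$, and that
\[
\E\Big[e^{\beta A_T}\xi^2+\int_0^Te^{\beta A}\,|f^0/\alpha|^2\,ds+\sup_t\big(e^{\beta A_t}\ell_t\big)^2\Big]<\infty .
\]
Then \eqref{DR} has a solution in $\mathfrak D^2_\beta$ if and only if some $X\in\cX^2$ lies between the barriers. In that case $(Y,Z,V,K)$ is unique.
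\end{corollary}

The integrability hypotheses are those of \cite{EH}, whose Mokobodzki condition supplies such an $X$. For separated barriers, $K$ determines $K^\pm$. So the corollary contains the main theorem of \cite{EH}. For constant Lipschitz coefficients, solvability under Mokobodzki's condition alone is known \cite{DQS}.

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{fb}
\Big(\int_0^\sigma|f(s,Y,Z,V)|\,ds\Big)^2\le\frac2\beta\int_0^\sigma e^{\beta A}\big(|f^0/\alpha|^2ds+Y^2dA+d\langle M\rangle\big).
\end{equation}
Hence any solution in $\mathfrak D^2_\beta$ has $Y\in\cX^2$. This proves necessity.

Conversely, let $X\in\cX^2$ be a selection. The same inequality gives $\int e^A|f^0|\,ds\in L^2$, because $\beta>2$. So Theorem \ref{main} applies with exponent $2$ and (H4)(c). It gives a unique solution, which is classical. For the approximations in Step 2 of its proof, put
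\[
x_n=\E\int_0^{\tau_n}e^{\beta A}\big(|Y^n|^2dA+d\langle M^n\rangle\big)<\infty,\qquad k_n=\big\||K^n|_{\tau_n}\big\|_{L^2}.
\]

By \eqref{normal}, there is a predictable subgradient $s_t\in\{-1,1\}$ of $|\cdot|$ at $Y^n_{t-}-X_{t-}$ with $-s\,dK^n=d|K^n|$. Tanaka's inequality gives, for $\tau\le\tau_n$,
\[
\E^{\F_\tau}\big[|K^n|_{\tau_n}-|K^n|_\tau\big]\le\E^{\F_\tau}\Big[|\xi^{\tau_n}-X_{\tau_n}|+|\A(X)|_T+\int_0^{\tau_n}|f(u,Y^n,Z^n,V^n)|\,du\Big].
\]
We use the Garsia--Neveu inequality \cite[Ch.~VI]{DM}. It states that a predictable nondecreasing process $C$ with $C_0=0$ and $\E^{\F_\tau}[C_T-C_\tau]\le\E^{\F_\tau}[\eta]$ for all $\tau$ satisfies $\|C_T\|_{L^2}\le2\|\eta\|_{L^2}$. With \eqref{fb}, it yields $k_n\le c(1+\sqrt{x_n})$.

Next, \eqref{normal} gives $Y^n_-dK^n\le\ell_-\,d|K^n|$. We also have
\[
2yf^0\le\frac{\beta-2}2\,\alpha^2y^2+\frac2{\beta-2}\,|f^0/\alpha|^2 .
\]
It\^o's formula for $e^{\beta A}|Y^n|^2$ and \eqref{young} therefore give $x_n\le c(1+k_n)$. Thus $x_n$ and $k_n$ are bounded. The BDG inequality, applied in the same formula, bounds $\E\sup_{t\le\tau_n}e^{\beta A_t}|Y^n_t|^2$. Fatou's lemma and lower semicontinuity of the variation complete the proof.
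\end{proof}

\subsection{Systems with degenerate constraints}

\begin{corollary}\label{sys}
Let $\beta\ge2$ and assume (H1) and (H2). Then \eqref{eq} has exactly one solution, and $Y\in\cS^2_\beta$, for each of the following domains.
\begin{itemize}
\item[(i)] $D_t=\operatorname{conv}\{P^1_t,\dots,P^r_t\}$, where the $P^i\in\cS^2_\beta$ are arbitrary semimartingales.
\item[(ii)] $D_t=P_t+\Sigma_tC$, where $C$ is a fixed nonempty compact convex set, and $P,\Sigma\in\cS^2_\beta$ are semimartingales. No condition is placed on the rank of the matrix $\Sigma_t$.
\item[(iii)] $D_t=\prod_{i=1}^m[L^i_t,U^i_t]$, where $L^i,U^i\in\cS^2_\beta$ and each pair encloses some semimartingale.
\end{itemize}
\end{corollary}

\begin{proof}
These are domains satisfying (H4)(a), so every selection belongs to $\cS^2_\beta$. For (H3), use rational convex combinations of the $P^i$ in case (i). In case (ii), use $P+\Sigma c$ with $c$ in a countable dense subset of $C$. In case (iii), apply Proposition \ref{span}(i) to each coordinate. Theorem \ref{main} now applies.
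\end{proof}

Case (i) includes budget constraints $\{y\in\R^m_+:S_t\cdot y\le b_t\}$ whose vertices $(b_t/S^i_t)\mathbf e_i$ are semimartingales in $\cS^2_\beta$. The budget $b$ may return to zero infinitely often.

The existence and uniqueness theorem of \cite{KRS} also follows from Theorem \ref{main}. Its hypotheses make $A$ bounded and imply (H4)(b) and the condition of Proposition \ref{span}(ii). The solution is then classical, by case (ii) of the theorem with $k=m$.

\section{Perspective}\label{s6}

Three questions remain open here. First, the induction in Proposition \ref{key} starts from the dimension of the ambient space, so it says nothing about Hilbert-valued equations. Second, we used the finiteness of the set of Poisson times in Lemmas \ref{chain} and \ref{loc} and in the construction of majorants. L\'evy noise of infinite activity would need further arguments. Third, Theorem \ref{main} gives only sufficient conditions for $K$ to have finite variation. We do not know whether this always holds for the polytopes of Corollary \ref{sys}(i).

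\end{document}
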